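# Sandwich Theorems for Masks in Maximum-Entropy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-entropy sampling problem (MESP) asks for the order-$s$ principal submatrix of greatest determinant in an order-$n$ covariance matrix $C$. Any upper-bounding method for MESP can be applied to $C\circ M$ in place of $C$, where the *mask* $M$ is a correlation matrix. We show that searching for the best mask is intractable, and that the search can be bypassed.

One linear program with $2n$ variables gives a bound at least as good as every tridiagonal mask under every ordering of the variables, even if the masked problem is solved exactly. For unrestricted masks and each $\varepsilon>0$, we construct a polynomial-time bound that no mask can improve. Up to $\varepsilon n$, it is at least as good as the linx, factorization and spectral bounds after any sequence of maskings and complementations, with no assumption on the conditioning of $C$. In contrast, finding the best tridiagonal mask is NP-hard, and so is approximating the best masked linx bound within $cn$, for an absolute constant $c>0$.

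## 1. Introduction

Throughout, $C$ is a symmetric positive-definite matrix indexed by $N_n:=\{1,\dots,n\}$, and $s$ is an integer with $0<s<n$. We abbreviate $C[S,S]$ to $C[S]$ and $\log\det$ to $\operatorname{ldet}$. The *maximum-entropy sampling problem* [SW87] is
$$z(C,s):=\max\{\operatorname{ldet}C[S]\ :\ S\subseteq N_n,\ |S|=s\}.\tag{MESP}$$
For a Gaussian vector with covariance matrix $C$, it selects the $s$ components of greatest joint entropy.

MESP is NP-hard [KLQ95], and exact algorithms depend on good upper bounds; see [FL22, FL25]. Three bounds concern us. Let $\mathbf e$ be the all-ones vector, $\bar x:=\mathbf e-x$, and $\mathcal P:=\{x\in[0,1]^n:\mathbf e^{\mathsf T}x=s\}$.

- The *spectral bound* [KLQ95] is the sum of the logarithms of the $s$ greatest eigenvalues of $C$.
- For $C=FF^{\mathsf T}$ with $F$ square, the *factorization bound* [Nik15, CFL23] is
$$\inf_{\Theta\succ0}\ \Big\{\max_{|S|=s}\sum_{i\in S}(F\Theta F^{\mathsf T})_{ii}-s-\sum_{j>n-s}\log\lambda_j(\Theta)\Big\},$$
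where $\lambda_j$ is the $j$-th greatest eigenvalue. It never exceeds the spectral bound [CFL23].
- For positive vectors $\gamma,\mu$, the *linx bound* is $\operatorname{linx}(C,s;\gamma,\mu):=\max_{x\in\mathcal P}f(C,x;\gamma,\mu)$, where
$$f(C,x;\gamma,\mu):=\tfrac12\operatorname{ldet}\big(C\operatorname{Diag}(\gamma\circ x)C+\operatorname{Diag}(\mu\circ\bar x)\big)-\tfrac12\sum_i(x_i\log\gamma_i+\bar x_i\log\mu_i).$$

Here $\circ$ is the Hadamard product. The function $f$ is smooth and concave on $[0,1]^n$, and it equals $\operatorname{ldet}C[S]$ at the indicator vector of any $S$. Taking $\gamma$ constant and $\mu=\mathbf e$ gives *ordinary* scaling [Ans20]. Taking $\gamma=\mathbf e$ gives *generalized* scaling [CFL24b], and the unrestricted case is *double* scaling [SK26].

Two devices can strengthen a bounding method. *Complementation* uses the identity $z(C,s)=\operatorname{ldet}C+z(C^{-1},n-s)$. *Masking* [AL04] uses the inequality $z(C,s)\le z(C\circ M,s)$, which holds for every *mask*, meaning every positive-semidefinite $M$ with unit diagonal. We write $G(M)$ for the graph of the nonzero off-diagonal entries of $M$. We call $M$ *tridiagonal* if $G(M)$ is a disjoint union of paths, so that all orderings of the variables are included.

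Good masks have been sought by local methods, among block-diagonal masks [HLW01, LW03] and, for the spectral bound, among all masks [AL04, BL07]. Al-Thani and Lee [ATL23] solved MESP in polynomial time for tridiagonal matrices and for spiders with a fixed number of legs (see [FL26] for faster algorithms). They then developed a local search over orderings and tridiagonal masks. Chen, Fampa and Lee [CFL24a] proved that a mask can improve the optimally scaled linx bound by an amount linear in $n$, and proposed optimizing the mask as the next step.

We know of no earlier polynomial-time bound that is guaranteed to compete with the best masked linx bound, and of no hardness result for choosing the mask. We supply both. The situation resembles the sandwich theorem for the Lovász number (see [GLS88]): a tractable quantity lies between an NP-hard optimum and the best of an NP-hard family of upper bounds.

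In Section 2, we give a linear program with $2n$ variables whose value satisfies
$$z(C,s)\ \le\ L_2(C,s)\ \le\ z(C\circ M,s)\qquad\text{for every tridiagonal mask }M.$$
A variant handles all spider masks. In Section 3, we treat masks of bounded treewidth.

In Section 4, we prove our main theorem. For each $\varepsilon>0$, there is a polynomial-time computable bound with
$$z(C,s)\ \le\ U_\varepsilon(C,s)\ \le\ \inf_{M,\gamma,\mu}\operatorname{linx}(C\circ M,s;\gamma,\mu)+\varepsilon n,$$
where $M$ ranges over all masks. It is invariant under complementation, and masking never improves it. The guarantee is meant for $s$ proportional to $n$, as in the experiments of [ATL23]. Unlike $L_2$, this bound has a very large exponent in its running time. We do not know whether the term $\varepsilon n$ can be removed.

In Section 5, we show that optimizing the mask on the right-hand side of either display is NP-hard. For the second display, this holds even if an error $\varepsilon n$ is allowed, once $\varepsilon$ is small.

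## 2. Tridiagonal masks

We divide the entropy of a set among its elements in a way that needs no ordering. Using the matrix logarithm, let
$$\varphi_i(K):=(\log C[K])_{ii}\ \text{ for } i\in K,\qquad \varphi_i(K):=0\ \text{ for } i\notin K.$$
Thus $\operatorname{ldet}C[S]=\sum_i\varphi_i(S)$. We use the operator Jensen inequality [Dav57]: if $A\succ0$ and $V^{\mathsf T}V=I$, then
$$\log(V^{\mathsf T}AV)\succeq V^{\mathsf T}(\log A)V.\tag{1}$$
Its use for Hadamard products goes back to Ando [And79].

**Lemma 1.** *Let $S\subseteq N_n$.*

*(a) If $i\in K_i\subseteq N_n$ for each $i$, then $\operatorname{ldet}C[S]\le\sum_i\varphi_i(S\cap K_i)$.*

*(b) Let $M=\sum_h u_hu_h^{\mathsf T}$ be a mask, with $u_h$ supported in $K_h$. Then $\sum_hu_{hi}^2=1$ for each $i$, and*
$$\operatorname{ldet}(C\circ M)[S]\ge\sum_i\sum_hu_{hi}^2\,\varphi_i(S\cap K_h).$$

*Proof.* When $V$ is a coordinate inclusion, (1) gives $\varphi_i(S)\le\varphi_i(S\cap K_i)$. This proves (a).

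For (b), let $A:=\bigoplus_hC[S\cap K_h]$, with rows indexed by pairs $(h,i)$. Let $V$ have the entry $u_{hi}$ in row $(h,i)$ and column $i$, and zeros elsewhere. Then $V^{\mathsf T}V=I$ because $M$ has unit diagonal, and $V^{\mathsf T}AV=(C\circ M)[S]$. Take traces in (1). ∎

The next fact is known [AHMR88].

**Lemma 2.** *Given $M\succeq0$ and a tree decomposition of $G(M)$, we can write $M=\sum_hu_hu_h^{\mathsf T}$ with each $u_h$ supported in a bag.*

*Proof.* After deleting leaf bags contained in their neighbors, some vertex $i$ lies in only one bag. If $M_{ii}>0$, subtract $M\mathbf e_i\mathbf e_i^{\mathsf T}M/M_{ii}$, which is supported in that bag. The remainder is positive semidefinite and its $i$-th row is zero. Delete $i$ and repeat. ∎

For $i\ne j$, let $w_{ij}:=\log C_{ii}-\varphi_i(\{i,j\})$, which is nonnegative by (1). Define
$$\ell(x):=\sum_i\Big(x_i\log C_{ii}-\max_{j\ne i}w_{ij}\,(x_i+x_j-1)_+\Big),$$
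$$L_2(C,s):=\max_{x\in\mathcal P}\ell(x),\qquad L_{\rm sp}(C,s):=\min_{b\in N_n}\ \max\{\ell(x):x\in\mathcal P,\ x_b\in\{0,1\}\}.$$
With one extra variable for each inner maximum, $L_2$ is a linear program in $2n$ variables. Computing $L_{\rm sp}$ takes $2n$ such programs. A *spider* is a tree in which at most one vertex, the *body*, has degree above two.

**Theorem 3.** *We have $z(C,s)\le L_{\rm sp}(C,s)\le L_2(C,s)$. Moreover:*

*(a) $L_2(C,s)\le z(C\circ M,s)$ for every tridiagonal mask $M$;*

*(b) $L_{\rm sp}(C,s)\le z(C\circ M,s)$ for every mask $M$ such that $G(M)$ is a spider.*

*Proof.* If $x$ is the indicator of $S$, then Lemma 1(a), with the best sets $K_i$ of size at most two, gives $\operatorname{ldet}C[S]\le\ell(x)$. The first assertion follows.

Now let $G(M)$ be a forest, and let $x\in\mathcal P$ be such that its fractional coordinates induce a disjoint union of paths in $G(M)$. We claim that $\ell(x)\le z(C\circ M,s)$. This gives (a), and taking $b$ to be the body gives (b).

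We round $x$ by systematic sampling [Mad49]. List the fractional coordinates path by path, and assign them consecutive half-open intervals of lengths $x_i$. The total length is an integer. For $\omega$ uniform on $[0,1)$, let $S$ consist of the $i$ with $x_i=1$ and the $i$ whose interval meets $\omega+\mathbb Z$. Then $|S|=s$ and $\Pr[i\in S]=x_i$. For each edge $ij$ of $G(M)$, either an endpoint is integral or the two intervals are adjacent. In both cases,
$$\Pr[i,j\in S]=(x_i+x_j-1)_+ .$$

Apply Lemmas 2 and 1(b), with the edges and isolated vertices of $G(M)$ as bags. We obtain $\theta_{ij}\ge0$, supported on edges and satisfying $\sum_j\theta_{ij}\le1$, such that
$$\mathbb E\operatorname{ldet}(C\circ M)[S]\ \ge\ \sum_ix_i\log C_{ii}-\sum_{i,j}\theta_{ij}w_{ij}(x_i+x_j-1)_+\ \ge\ \ell(x).\qquad∎$$

Part (b) allows any number of legs, although MESP is already NP-hard on stars [Ohs24].

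**Example 1.** The improvement in (a) can be linear in $n$. Let $C$ be a direct sum of $n/3$ blocks of order three, with diagonal entries $1$ and off-diagonal entries $\rho\in(0,1)$, and let $s=2n/3$. A tridiagonal mask vanishes on some pair in each block, so $z(C\circ M,s)=0$. Within a block, $w_{ij}=-\frac12\log(1-\rho^2)$. Choosing $j$ to be the cyclic successor of $i$ in its block gives $L_2(C,s)\le\frac n6\log(1-\rho^2)$.

## 3. Masks of bounded treewidth

For $k\ge2$, we use local distributions in the manner of Sherali and Adams [SA90]. For each $K\subseteq N_n$ with $|K|\le k$, let $\pi_K$ be a probability distribution on the subsets of $K$. We impose two linear conditions:

- if $K'\subset K$ and $T\sim\pi_K$, then $T\cap K'\sim\pi_{K'}$;
- $\sum_i\pi_{\{i\}}(\{i\})=s$.

Define
$$L_k(C,s):=\max_\pi\ \sum_i\ \min_{K\ni i,\ |K|\le k}\ \mathbb E_{T\sim\pi_K}\,\varphi_i(T).$$
This is a linear program of size $n^{O(k)}$. For $k=2$ it agrees with the earlier definition, because each pair probability is best chosen as small as possible.

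Let $\hat z(C,s)$ be the maximum of $\mathbb E\operatorname{ldet}C[S]$ over random sets with $\mathbb E|S|=s$. This is the concave envelope of $z(C,\cdot)$. It is at most every linx bound, by concavity of $f$. It is also at most the spectral bound, which is concave in $s$.

**Theorem 4.** *For every mask $M$ such that $G(M)$ has treewidth less than $k$,*
$$z(C,s)\le L_k(C,s)\le\hat z(C\circ M,s).$$

*Proof.* The first inequality is Lemma 1(a), with each $\pi_K$ concentrated on $S\cap K$.

For the second, take an optimal $\pi$ and a rooted tree decomposition with bags of size at most $k$. As in the usual junction-tree construction, sample $S$ bag by bag, conditioning each bag on its intersection with its parent. Then $S\cap K\sim\pi_K$ for every bag $K$, and so $\mathbb E|S|=s$. By Lemmas 2 and 1(b),
$$\mathbb E\operatorname{ldet}(C\circ M)[S]\ge\sum_i\sum_hu_{hi}^2\ \mathbb E_{T\sim\pi_{K_h}}\varphi_i(T)\ge L_k(C,s).\qquad∎$$

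## 4. General masks

A dense mask need not decompose into small pieces. We instead build a relaxation whose objective, like $\operatorname{ldet}C[S]$, is concave as a function of $C$. Masking is a form of averaging, so it cannot lower such an objective. The difficulty is to obtain this concavity while remaining nearly as strong as linx.

**Theorem 5.** *For each $\varepsilon\in(0,1)$, there is a function $U=U_\varepsilon$ with the following properties.*

*(a) $z(C,s)\le U(C,s)$.*

*(b) $U(C,s)\le U(C\circ M,s)$ for every mask $M$, and $U(C,s)\le U(C',s)$ whenever $C\preceq C'$.*

*(c) $U(C,s)=\operatorname{ldet}C+U(C^{-1},n-s)$.*

*(d) $U(C,s)\le\operatorname{linx}(C,s;\gamma,\mu)+\varepsilon n$ for all $\gamma,\mu$.*

*(e) For rational $C$, we can compute $U(C,s)$ within $\delta$ in time $n^{\operatorname{poly}(1/\varepsilon)}$ times a polynomial in $\log(1/\delta)$ and the encoding length of $C$.*

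**Corollary 6.** *Transform $(C,s)$ by any finite sequence of maskings and complementations. Then apply the linx bound with any scaling, the factorization bound, or the spectral bound. The resulting upper bound on $z(C,s)$ is at least $U_\varepsilon(C,s)-\varepsilon n$.*

*Proof.* By (b) and (c), it suffices to treat the empty sequence. By (d), only the factorization bound needs an argument.

First, (b) and (c) show that
$$U(C,s)\le U(C_0,s)+\operatorname{ldet}C-\operatorname{ldet}C_0\qquad\text{whenever }0\prec C_0\preceq C.$$
Second, linx is exact for a diagonal matrix $D$, with $\gamma_i=D_{ii}^{-2}$ and $\mu=\mathbf e$. Masking $C_0$ by $I$ therefore gives
$$U(C_0,s)\le\max_{|S|=s}\sum_{i\in S}\log(C_0)_{ii}+\varepsilon n.$$

Given $\Theta\succ0$, let $\tau$ be its $s$-th least eigenvalue. Form $\Theta_0$ by replacing each eigenvalue $\lambda$ of $\Theta$ with $\min\{\lambda/\tau,1\}$, and put $C_0:=F\Theta_0F^{\mathsf T}$. Then $C_0\preceq C$ and $\tau C_0\preceq F\Theta F^{\mathsf T}$. Hence
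$$U(C,s)\le\max_{|S|=s}\sum_{i\in S}\log(F\Theta F^{\mathsf T})_{ii}-\sum_{j>n-s}\log\lambda_j(\Theta)+\varepsilon n .$$
Finally, use $\log y\le y-1$. ∎

We now construct $U$. Let $t$ be the largest reciprocal of an integer with $t\le\min\{\varepsilon/5,t_0\}$, where $t_0$ is a sufficiently small absolute constant. Put
$$r:=\frac{1-t}{1+t},\qquad d:=t^{-25},\qquad p(y):=\sum_{j=1}^d\frac{(-1)^{j-1}}{j}\,y^j .$$
We have not tried to optimize $d$.

Encode $S$ by $\sigma\in\{\pm1\}^n$, with $\sigma_i=1$ exactly when $i\in S$. Let
$$\Sigma:=\operatorname{Diag}(\sigma),\qquad Z:=(C+I)^{-1}(C-I),\qquad T:=I+rZ\Sigma .$$
The spectral norm of $Z$ is at most $1$, however ill-conditioned $C$ is. We have
$$(C+I)\,T=(C+\Lambda)(I+r\Sigma),\qquad\text{where }\Lambda:=(I-r\Sigma)(I+r\Sigma)^{-1}.\tag{2}$$
The diagonal matrix $\Lambda$ has entries $t$ on $S$ and $1/t$ off $S$. Expanding in principal minors gives $\det(C+\Lambda)\ge t^{-(n-|S|)}\det C[S]$. Also $\det(I+r\Sigma)=(1+r)^nt^{n-|S|}$. Therefore
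$$\operatorname{ldet}C[S]\ \le\ \operatorname{ldet}\frac{C+I}{1+r}+\operatorname{ldet}T\ \le\ \operatorname{ldet}\frac{C+I}{1+r}+\operatorname{tr}p(rZ\Sigma)+tn,\tag{3}$$
because the tail of the logarithmic series is at most $n\sum_{j>d}r^j\le tn$.

The right-hand side is a polynomial of degree at most $d$ in $\sigma$, and we apply the moment relaxation of Lasserre [Las01] to it. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the functions of degree at most $10d$ on $\{\pm1\}^n$, such that $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le5d$. Define
$$\Phi(C):=\operatorname{ldet}\frac{C+I}{1+r}+\widetilde{\mathbb E}\operatorname{tr}p(rZ\Sigma)+tn,$$
$$U(C,s):=\min_{\beta\in\{(1+t)^j\,:\,j\in\mathbb Z\}}\ \Big(\max_{\widetilde{\mathbb E}}\Phi(\beta C)-s\log\beta\Big).$$
We also use $\Phi$ for matrices of order $nm$, with $\Sigma$ replaced by $\Sigma\otimes I_m$ and $tn$ by $tnm$.

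The next two lemmas hold for each fixed $\widetilde{\mathbb E}$. Their proofs are in the Appendix.

**Lemma 7.** *For each $m\ge1$, the function $\Phi$ is concave on the positive-definite matrices of order $nm$.*

**Lemma 8.** *Let $x_i:=\widetilde{\mathbb E}(1+\sigma_i)/2$ and $C_t:=(tC+I)^{-1}(C+tI)$. If $\gamma,\mu\in[t^3,t^{-3}]^n$, then*
$$\Phi(C)\le\operatorname{ldet}(tC+I)+f(C_t,x;\gamma,\mu)+2tn .$$

To remove the restriction on $\gamma$ and $\mu$, we reduce the two scaling vectors to one. For $x\in(0,1)^n$ and $Y=\operatorname{Diag}(y)\succ0$, let
$$\Psi(C,x,y):=\tfrac12\operatorname{ldet}\big(I+(Y^{1/2}CY^{1/2})^2\big)-\sum_ix_i\log y_i+\tfrac12\sum_i(x_i\log x_i+\bar x_i\log\bar x_i).$$
This equals $f(C,x;\gamma,\mu)$ for $\gamma_i=y_i/x_i$ and $\mu_i=1/(y_i\bar x_i)$.

**Lemma 9.** *Let $x\in(0,1)^n$, and let $\gamma,\mu$ be positive vectors.*

*(a) $\Psi$ is convex in $\log y$, and $\Psi(C,x,y)\le f(C,x;\gamma,\mu)$ for some $y$.*

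*(b) If the spectrum of $C$ lies in $[t,1/t]$, then there are $\gamma',\mu'\in[t^3,t^{-3}]^n$ with $f(C,x;\gamma',\mu')\le f(C,x;\gamma,\mu)+tn$.*

*Proof.* Put $a:=\gamma\circ x$ and $b:=\mu\circ\bar x$. Up to a term depending only on $x$, the value $2f$ equals
$$g(a,b):=\operatorname{ldet}\big(C\operatorname{Diag}(a)C+\operatorname{Diag}(b)\big)-\sum_i(x_i\log a_i+\bar x_i\log b_i).$$
By the Cauchy–Binet formula, the determinant is a polynomial in $(a,b)$ with nonnegative coefficients. So $g$ is convex in $(\log a,\log b)$, as is known [SK26].

The identity $\det(I+PQ)=\det(I+QP)$ gives $g(a,b)=g(1/b,1/a)$, with reciprocals taken entrywise. On the logarithmic scale, the midpoint of these two arguments is $(y,1/y)$, where $y:=\sqrt{a/b}$. This proves (a).

For (b), let $\tilde C:=Y^{1/2}CY^{1/2}$ and $K:=\tilde C^2(I+\tilde C^2)^{-1}$. Then $\partial\Psi/\partial\log y_i=K_{ii}-x_i$. Since $K\preceq\tilde C/2$ and $I-K\preceq\tilde C^{-1}/2$,
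$$-\frac1{2ty_i}\le\frac{\partial\Psi}{\partial\log y_i}\le\frac{y_i}{2t}.$$
Moving $y_i$ to the nearest point of $[t^2,t^{-2}]$ therefore raises $\Psi$ by at most $t/2$. Do this for every coordinate of the vector $y$ from (a), and then set
$$\gamma_i':=\frac{y_i}{\max\{x_i,t\}},\qquad\mu_i':=\frac1{y_i\max\{\bar x_i,t\}}.$$
Compared with $\Psi(C,x,y)$, the determinant term of $f$ does not increase. The remaining terms increase by at most $t/2$ per coordinate, because $u\log(t/u)\le t/e$ for $u>0$. ∎

For $A\succ0$, define
$$h(C,A):=\sum_i\log\max\{\|AC\mathbf e_i\|,\|A\mathbf e_i\|\}-\operatorname{ldet}A.$$

**Proposition 10.** *$\Phi(C)\le h(C,A)+4tn$ for every $\widetilde{\mathbb E}$ and every $A\succ0$.*

*Proof.* By mixing $\widetilde{\mathbb E}$ with the uniform distribution and taking a limit, we may assume that $x\in(0,1)^n$. The spectrum of $C_t$ lies in $[t,1/t]$. So Lemmas 8 and 9(b) give, for all positive $\gamma,\mu$,
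$$\Phi(C)\le\operatorname{ldet}(tC+I)+f(C_t,x;\gamma,\mu)+3tn.$$
Take $\gamma_i=\mu_i=m_i^{-2}$, where $m_i:=\max\{\|AC\mathbf e_i\|,\|A\mathbf e_i\|\}$. Let
$$a_i:=A(C+tI)\mathbf e_i/m_i,\qquad b_i:=A(tC+I)\mathbf e_i/m_i.$$
Then
$$\operatorname{ldet}(tC+I)+f(C_t,x;\gamma,\mu)=h(C,A)+\tfrac12\operatorname{ldet}\sum_i\big(x_ia_ia_i^{\mathsf T}+\bar x_ib_ib_i^{\mathsf T}\big).$$
All $a_i$ and $b_i$ have norm at most $1+t$. By the arithmetic–geometric mean inequality, the last term is at most $n\log(1+t)\le tn$. ∎

*Proof of Theorem 5.* (a) Evaluation at a point $\sigma$ is a pseudo-expectation. Apply (3) to $\beta C$.

(b) We use the Clifford representation of a correlation matrix, as in [Ric08]. Let $M_{ij}=\langle u_i,u_j\rangle$ for unit vectors $u_i\in\mathbb R^n$. Take pairwise anticommuting real symmetric matrices $\Gamma_1,\dots,\Gamma_n$ of order $m=2^n$ with $\Gamma_a^2=I$, and set $O_i:=\sum_au_{ia}\Gamma_a$. Each $O_i$ is symmetric and orthogonal, and $\operatorname{tr}(O_iO_j)=mM_{ij}$.

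Let $O$ be a Haar-distributed orthogonal matrix of order $m$, and let $\Omega:=\bigoplus_iOO_i$. The $(i,j)$ block of $\Omega(C\otimes I_m)\Omega^{\mathsf T}$ is $C_{ij}\,OO_iO_jO^{\mathsf T}$, whose mean is $C_{ij}M_{ij}I_m$. The matrix $\Omega$ is orthogonal and commutes with $\Sigma\otimes I_m$, so conjugation by $\Omega$ preserves $\Phi$. By Lemma 7,
$$m\,\Phi(C\circ M)=\Phi\big((C\circ M)\otimes I_m\big)\ge\mathbb E\,\Phi\big(\Omega(C\otimes I_m)\Omega^{\mathsf T}\big)=m\,\Phi(C).$$

Next, for $H\succeq0$, the function $u\mapsto\Phi(C+uH)$ is concave on $[0,\infty)$. It is bounded below, because $Z$ stays in a bounded set. Hence it is nondecreasing. Both statements apply to $\beta C$ for every $\widetilde{\mathbb E}$ and $\beta$, which proves (b).

(c) Inverting $C$ replaces $Z$ by $-Z$ and subtracts $\operatorname{ldet}C$ from $\operatorname{ldet}(C+I)$. Replace $\sigma$ by $-\sigma$ and $\beta$ by $1/\beta$.

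(d) Let $x^*$ attain $\operatorname{linx}(C,s;\gamma,\mu)$, and put
$$A:=\big(C\operatorname{Diag}(\gamma\circ x^*)C+\operatorname{Diag}(\mu\circ\bar x^*)\big)^{-1/2},\qquad a_i:=\|AC\mathbf e_i\|,\qquad b_i:=\|A\mathbf e_i\|.$$
Then $\sum_i(x_i^*\gamma_ia_i^2+\bar x_i^*\mu_ib_i^2)=n$. By optimality, the linearization of $f$ at $x^*$ is at most $f(x^*)$ on $\mathcal P$. Evaluating it at the indicator of an $s$-set $S$ gives
$$\begin{aligned}\operatorname{linx}(C,s;\gamma,\mu)&\ge-\operatorname{ldet}A+\tfrac12\sum_{i\in S}(\gamma_ia_i^2-1-\log\gamma_i)+\tfrac12\sum_{i\notin S}(\mu_ib_i^2-1-\log\mu_i)\\&\ge-\operatorname{ldet}A+\sum_{i\in S}\log a_i+\sum_{i\notin S}\log b_i .\end{aligned}$$

Let $S$ index the $s$ greatest ratios $a_i/b_i$. Choose $\beta>0$ with $\beta a_i\ge b_i$ on $S$ and $\beta a_i\le b_i$ off $S$. The last expression then equals $h(\beta C,A)-s\log\beta$. This function is $n$-Lipschitz in $\log\beta$, so rounding $\beta$ to a power of $1+t$ costs at most $tn$. Proposition 10 now gives $U(C,s)\le\operatorname{linx}(C,s;\gamma,\mu)+5tn$.

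(e) For fixed $\beta$, maximizing over $\widetilde{\mathbb E}$ is a semidefinite program of size $n^{O(d)}$, with rational data apart from an additive constant. The multilinear moments lie in $[-1,1]$. The feasible region contains a ball of radius $n^{-O(d)}$ about the moments of the uniform distribution. So the ellipsoid method applies [GLS88].

By (5) in the Appendix, $|\widetilde{\mathbb E}\operatorname{tr}p(rZ\Sigma)|\le n\log(1/t)$. Also,
$$\operatorname{ldet}(\beta C+I)-s\log\beta\ge\max\{-s\log\beta,\ \operatorname{ldet}C+(n-s)\log\beta\}.$$
Comparison with $\beta=1$ shows that the minimum is attained, with $|\log\beta|$ polynomially bounded. Only polynomially many programs need to be solved. ∎

## 5. Optimal masks

We begin with the search problem of [ATL23].

**Theorem 11.** *It is NP-hard to minimize $z(C\circ M,s)$ over tridiagonal masks $M$.*

*Proof.* Consider $2m$ *items* and $m$ *targets* with positive integer weights $\tau_i$, where each of the two groups has total weight $W$. We ask whether the items can be assigned in pairs to the targets so that each pair has the weight of its target. This problem is strongly NP-complete. Indeed, it arises from Numerical Matching with Target Sums [GJ79, SP17] by adding one large number to all targets and to all items of the first class.

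Add $3m$ dummy indices of weight $0$. Put $s:=3m$, $\rho:=1/(4m)$ and $\delta:=\rho^2/(32W)$. Let $C_{ii}:=(1+\delta)^{\tau_i}$, let $C_{ij}:=\rho$ for each item–target pair, and let all other entries be zero. Then $C$ is strictly diagonally dominant and has polynomial size. We claim that the assignment exists if and only if some tridiagonal mask gives $z(C\circ M,s)\le W\log(1+\delta)$.

Given an assignment, let $M$ join each target $c$ to its two items with entries $\frac12$. Consider a subset of such a triple. If it spans no edge, its determinant is at most $(1+\delta)^{\tau_c}$. Otherwise its determinant is at most $(1+\delta)^{2\tau_c}(1-\rho^2/8)\le(1+\delta)^{\tau_c}$. Multiplying over the triples gives the stated inequality.

Conversely, suppose that $M$ satisfies the inequality. Apart from the dummies, $G(C\circ M)$ consists of paths that alternate between items and targets. If the two sides of some path had unequal weights, then taking the heavier side of every path would give a stable set of weight at least $W+1$. Padding this set with dummies would contradict the inequality.

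So every path is balanced, and in particular contains a target. A path has at most one more item than it has targets. Hence there are exactly $m$ paths, each with one target and two items, and they form an assignment. ∎

For unrestricted masks, we start from a problem about unit vectors. The proof of the following lemma is in the Appendix.

**Lemma 12.** *There are absolute constants $\Delta,c_0>0$ for which the following is NP-hard. We are given an integer $q_0$ and a function*
$$q(u)=\sum_{1\le v<w\le m}\omega_{vw}\langle u_v,u_w\rangle^2$$
*of $m$ unit vectors of unrestricted dimension. The $\omega_{vw}$ are integers of absolute value at most $\Delta$, and each index occurs in at most $\Delta$ nonzero terms. We must distinguish $\min q=q_0$ from $\min q\ge q_0+c_0m$.*

**Theorem 13.** *There is an absolute constant $c>0$ such that it is NP-hard to approximate*
$$\inf_{M,\gamma,\mu}\operatorname{linx}(C\circ M,s;\gamma,\mu)$$
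*within $cn$. This holds for ordinary, generalized and double scaling, even when $s=11n/20$ and $C$ has condition number at most $7$.*

*Proof.* Take $q$ from Lemma 12, adding unused vectors so that $10$ divides $m$. Let $n:=2m$, $s:=11n/20$, $x^0:=\frac{11}{20}\mathbf e$, and
$$B_\nu:=\frac14\begin{pmatrix}7&5\nu\\5\nu&7\end{pmatrix}.$$
The matrix $B_1$ has eigenvalues $3$ and $\frac12$, with unit eigenvectors $(1,\pm1)^{\mathsf T}/\sqrt2$. Put
$$\kappa(\lambda):=-\operatorname{Re}(\lambda-\mathrm i)^{-2}=\frac{1-\lambda^2}{(1+\lambda^2)^2},$$
so that $\kappa(3)<0<\kappa(\frac12)$.

Let $\rho>0$ be a small rational constant, and set $C:=I_m\otimes B_1+\rho A$, where $A$ consists of $2\times2$ blocks defined as follows. If $\omega_{vw}\ne0$, choose the eigenpair $(\lambda,\xi)$ of $B_1$ for which $\kappa(\lambda)$ has the sign of $\omega_{vw}$. Let $A_{vw}=A_{wv}:=a\,\xi\xi^{\mathsf T}$, with $a$ rational and $|\kappa(\lambda)a^2-\omega_{vw}|\le\rho$. All other blocks are zero.

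Below, implied constants and the positive constants $c_1,c_2,c_3$ depend only on $\Delta$. We have $\|A\|=O(1)$, so $C$ is positive definite with condition number at most $7$ when $\rho$ is small. Let $\Psi_0:=\Psi(I_m\otimes B_1,x^0,\mathbf e)$. We show that, for each of the three kinds of scaling, the infimum equals
$$\Psi_0+\rho^2\min q+O(\rho^3m).$$
Taking $\rho$ small compared with $c_0$ then proves the theorem.

*An expansion.* Let $M$ be any mask. Conjugating $M$ by a diagonal sign matrix does not change $f$. So we may assume that the off-diagonal entry $\nu_v$ of its $v$-th diagonal block is nonnegative. Write $C\circ M=\bigoplus_vB_{\nu_v}+\rho A'$, where $\|A'\|=O(1)$.

For a positive vector $y$ with blocks $y^v\in\mathbb R^2$, let
$$R_v:=\big(B_{\nu_v}-\mathrm i\operatorname{Diag}(y^v)^{-1}\big)^{-1}.$$
Since $B_\nu\succeq I/2$, we have $\|R_v\|\le2$ for all $y$. The function $\Psi$ depends on $C\circ M$ only through the additive term $\log|\det(C\circ M-\mathrm iY^{-1})|$. Expanding this term in $\rho$ gives, uniformly in $M$ and $y$,
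$$\Psi(C\circ M,x^0,y)=\sum_v\psi(\nu_v,y^v)-\rho^2\sum_{v<w}\operatorname{Re}\operatorname{tr}(R_vA'_{vw}R_wA'_{wv})+O(\rho^3m).\tag{4}$$
There is no linear term, because the diagonal blocks of $A'$ vanish. Here $\psi$ is $\Psi$ for a single block. Up to an additive constant,
$$\psi(\nu,y)=\tfrac12\log\Big(\tfrac{49}{16}(y_1+y_2)^2+(y_1y_2\det B_\nu-1)^2\Big)-\tfrac{11}{20}\log(y_1y_2).$$

*One block.* In the coordinates $y_{1,2}=e^{a\pm b}$, and up to the same constant,
$$\psi(1,y)=\tfrac12\log\Big((1+9e^{2a})(1+\tfrac14e^{2a})+\tfrac{49}4e^{2a}\sinh^2b\Big)-\tfrac{11}{10}a.$$
At $a=b=0$ the gradient vanishes, because $\frac9{10}+\frac15=\frac{11}{10}$, and the Hessian is positive definite. By the convexity in Lemma 9(a),
$$\psi(1,y)-\psi(1,\mathbf e)\ge c_1\min\{1,\|\log y\|^2\}.$$

For $\nu\in[0,1]$, let $\theta:=(\det B_\nu/\det B_1)^{1/2}\ge1$. Direct substitution gives $\psi(\nu,y)\ge\psi(1,\theta y)+\frac1{10}\log\theta$. Moreover, $\log\theta$ lies between two positive constant multiples of $1-\nu$. Consequently
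$$\psi(\nu_v,y^v)-\psi(1,\mathbf e)\ge c_2\delta_v^2,\qquad\text{where }\delta_v^2:=1-\nu_v+\min\{1,\|\log y^v\|^2\}.$$

*The lower bound.* By Lemma 9(a), $\operatorname{linx}(C\circ M,s;\gamma,\mu)$ is at least the value (4) for some $y$. Write $M$ as a Gram matrix, and let $u_v$ be the first of the two vectors in block $v$. The second is within $\sqrt2\,\delta_v$ of $u_v$. Hence
$$A'_{vw}=\langle u_v,u_w\rangle A_{vw}+O(\delta_v+\delta_w),\qquad R_v=(B_1-\mathrm iI)^{-1}+O(\delta_v).$$
Each pair with $\omega_{vw}\neq0$ therefore contributes
$$\rho^2\big(\omega_{vw}\langle u_v,u_w\rangle^2+O(\rho+\delta_v+\delta_w)\big)$$
to (4). Since $c_2\delta_v^2-O(\rho^2\delta_v)\ge-O(\rho^4)$, the value (4) is at least $\Psi_0+\rho^2q(u)-O(\rho^3m)$.

*The upper bound.* Given $u$, let $M$ be the Gram matrix of $u_1,u_1,\dots,u_m,u_m$, and let $C':=C\circ M$. Use the ordinary scaling $\gamma=\frac9{11}\mathbf e$, $\mu=\mathbf e$, and abbreviate $f(C',x;\gamma,\mu)$ to $f(x)$. By (4),
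$$f(x^0)=\Psi(C',x^0,\mathbf e)=\Psi_0+\rho^2q(u)+O(\rho^3m).$$
It remains to show that $x^0$ nearly maximizes $f$ on $\mathcal P$.

Let $N$ be the matrix inside the determinant in $f(x)$, so that $\|N\|=O(1)$. The second derivative of $f$ in a direction $h$, with $H:=\operatorname{Diag}(h)$, is
$$-\tfrac12\big\|N^{-1/2}\big(\tfrac9{11}C'HC'-H\big)N^{-1/2}\big\|_F^2 .$$
On one block, the map $H\mapsto\frac9{11}B_1HB_1-H$ is injective. Indeed, its off-diagonal entry is a nonzero multiple of $h_1+h_2$, and it equals $\frac5{22}H$ when $h_1+h_2=0$. For small $\rho$, the second derivative is therefore at most $-c_3\|h\|^2$ throughout $\mathcal P$.

The $i$-th coordinate of $\nabla f(x^0)$ is a fixed affine function of
$$\big((I+C'^2)^{-1}\big)_{ii}=\operatorname{Im}\big((C'-\mathrm iI)^{-1}\big)_{ii}.$$
With $R:=I_m\otimes(B_1-\mathrm iI)^{-1}$, we have $(C'-\mathrm iI)^{-1}=R-\rho RA'R+O(\rho^2)$ in spectral norm. The diagonal of $R$ is constant, and that of $RA'R$ is zero. So $\nabla f(x^0)$ is within $O(\rho^2\sqrt m)$ of a multiple of $\mathbf e$. For $x\in\mathcal P$, it follows that
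$$f(x)-f(x^0)\le O(\rho^2\sqrt m)\,\|x-x^0\|-\tfrac{c_3}2\|x-x^0\|^2\le O(\rho^4m).\qquad∎$$

## Appendix: Deferred proofs

We first set up notation for Lemmas 7 and 8. For matrix-valued functions of $\sigma$ of degree at most $5d$, let
$$\langle Y,Y'\rangle_*:=\widetilde{\mathbb E}\operatorname{tr}(Y^{\mathsf T}Y'),\qquad\|Y\|_*:=\langle Y,Y\rangle_*^{1/2}.$$
This form is positive semidefinite, so the Cauchy–Schwarz and triangle inequalities hold. Multiplication by $\Sigma$ on either side preserves $\|\cdot\|_*$. Multiplication by a constant matrix $A$ enlarges it by a factor of at most $\|A\|$, because $\|A\|^2I-A^{\mathsf T}A$ and $\|A\|^2I-AA^{\mathsf T}$ are Gram matrices.

Suppose that $P$ is written as a sum of products of constant matrices and copies of $\Sigma$. Its *size* $|P|$ is obtained by replacing every factor with its spectral norm. Then
$$\|PY\|_*\le|P|\,\|Y\|_*,\qquad\|YP\|_*\le|P|\,\|Y\|_*,\qquad|\widetilde{\mathbb E}\operatorname{tr}P|\le|P|\operatorname{tr}I .\tag{5}$$
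Every product to which we apply $\|\cdot\|_*$ contains at most $5d$ copies of $\Sigma$.

A quantity is *negligible* if it is at most $t^{-O(1)}e^{-1/t}$, with an absolute implied constant. We write $\eta$ for any negligible quantity. Since $1-r\ge t$, the number $r^d$ is negligible. The constant $t_0$ is chosen so that each $\eta$ below is at most $t^7$, and so that $t_0<1/128$.

### Proof of Lemma 7

We write $\Sigma$ for $\Sigma\otimes I_m$. Let $G:=(C+I)^{-1/2}$, so that $\|G\|\le1$ and $I+r\Sigma=T+2rG^2\Sigma$. Let $B:=G(C+\Lambda)G$. By (2),
$$B^{-1}=I+2rG\Sigma T^{-1}G=\sum_{j\ge0}r^jQ_j,$$
where $Q_0:=I$ and $Q_j:=2G\Sigma(-Z\Sigma)^{j-1}G$ for $j\ge1$. Each $Q_j$ is symmetric and has size at most $2$.

Fix a symmetric direction $H_0$, and put $H:=GH_0G$. By (2), the second derivative of $\operatorname{ldet}(C+I)+\operatorname{ldet}T$ in the direction $H_0$ is $-\operatorname{tr}(B^{-1}HB^{-1}H)$. This is an identity of analytic functions for $|r|<1$, so we may compare coefficients of powers of $r$. The second derivative of $\Phi$ is therefore
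$$-\sum_{i+j\le d}r^{i+j}\langle Q_iHQ_j,H\rangle_* .$$
Let $Q:=\sum_{j\le d}r^jQ_j$ and $Y:=QHQ$. By (5), this second derivative differs from $-\langle Y,H\rangle_*$ by at most $4(d+1)^2r^d\|H\|_*^2=\eta\|H\|_*^2$. It suffices to prove that
$$\langle Y,H\rangle_*\ge\frac{t^6}{128}\|H\|_*^2.\tag{6}$$

First, $Q$ is nearly inverse to $B$. We have $B^{-1}-Q=2rG\Sigma T^{-1}(-rZ\Sigma)^dG$, and
$$B^{-1}G\Sigma=G\Sigma T^{-1}(T+2rG^2\Sigma)=G\Sigma T^{-1}(I+r\Sigma).$$
Therefore
$$I-BQ=2rG\Sigma(I+r\Sigma)^{-1}(-rZ\Sigma)^dG.$$
This has negligible size, because $(I+r\Sigma)^{-1}=(I-r\Sigma)/(1-r^2)$. Hence $\|BYB-H\|_*\le\eta\|H\|_*$.

Second, let $\bar X:=(I-\Sigma)/2$, which is a projection. Then
$$B=tI+(1-t)(I-G^2)+(t^{-1}-t)\,G\bar XG.$$
So $|B|\le2/t$, and $B=tI+LL^{\mathsf T}$ for a rectangular matrix $L$ of degree one. The first fact gives $\frac12\|H\|_*\le\|BYB\|_*\le4t^{-2}\|Y\|_*$, that is, $\|Y\|_*\ge t^2\|H\|_*/8$. The second gives
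$$\langle Y,BYB\rangle_*=t^2\|Y\|_*^2+t\|L^{\mathsf T}Y\|_*^2+t\|YL\|_*^2+\|L^{\mathsf T}YL\|_*^2\ge t^2\|Y\|_*^2 .$$
Thus $\langle Y,H\rangle_*\ge\|Y\|_*\big(t^2\|Y\|_*-\eta\|H\|_*\big)$, and (6) follows. ∎

### Proof of Lemma 8

Let $X:=(I+\Sigma)/2$, $\bar X:=I-X$, $W:=rZ\Sigma$ and $D:=\operatorname{Diag}(\gamma)X+\operatorname{Diag}(\mu)\bar X$. We have $x\in[0,1]^n$, because $(1\pm\sigma_i)/2$ equals its own square. By (2),
$$\frac{C+I}{1+r}\,T=(tC+I)(C_tX+\bar X).$$
With $\bar N:=\widetilde{\mathbb E}[TDT^{\mathsf T}]$, the lemma is therefore equivalent to
$$\widetilde{\mathbb E}\operatorname{tr}p(W)+\tfrac12\widetilde{\mathbb E}\operatorname{ldet}D\le\tfrac12\operatorname{ldet}\bar N+tn.\tag{7}$$
For a true distribution, this follows from Jensen's inequality. We give a proof that uses only low degrees.

The matrix $TDT^{\mathsf T}$ is a sum of terms that each depend on one $\sigma_i$. So $\bar N$ is also its mean under the product distribution with marginals $x$. The singular values of $T$ lie in $[t,2]$, and hence $t^5I\preceq\bar N\preceq4t^{-3}I$. Let $A:=\bar N^{-1/2}$, and for $u\in[0,1]$ define
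$$R_u:=A^u(I+uW)D^{u/2}.$$
We have $\|A^{\pm u}\|\le t^{-3}$, $|D^{\pm u/2}|\le t^{-2}$ and $|W|\le1-t$. By (5), both $\|R_uY\|_*$ and $\|R_u^{\mathsf T}Y\|_*$ lie between $t^6\|Y\|_*$ and $t^{-6}\|Y\|_*$. Put $a:=t^{12}$. If $N$ is $R_uR_u^{\mathsf T}$ or $R_u^{\mathsf T}R_u$, and $\deg Y\le4d$, then
$$a\|Y\|_*^2\le\langle Y,NY\rangle_*\le a^{-1}\|Y\|_*^2.$$

By the Markov–Lukács theorem [Sze75, §1.21], a polynomial $q$ of degree at most $2d$ that is nonnegative on $[a,a^{-1}]$ has the form
$$q=q_0+(y-a)q_1+(a^{-1}-y)q_2,$$
where each $q_i$ is a sum of squares of polynomials of degree at most $d$. Hence
$$\widetilde{\mathbb E}\operatorname{tr}q(N)\ge0\qquad\text{for every such }q.\tag{8}$$

Let $J(y):=a\sum_{j<d}(1-ay)^j$ and $g(y):=\int_1^yJ$. On $[a,a^{-1}]$, we have
$$0\le1-yJ(y)=(1-ay)^d\le e^{-1/t}.$$
It follows that $0\le J\le a^{-1}$ and $g(y)\le\log y+\eta\le y-1+\eta$ on this interval. By (8),
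$$\|I-NJ(N)\|_*\le\eta\sqrt n,\qquad\|J(N)\|_*\le a^{-1}\sqrt n,\tag{9}$$
and
$$\widetilde{\mathbb E}\operatorname{tr}g(R_1R_1^{\mathsf T})\le\operatorname{tr}(A\bar NA)-n+\eta n=\eta n.\tag{10}$$

We now differentiate in $u$. Let $K_u:=\frac{\mathrm d}{\mathrm du}p(uW)=\sum_{j<d}W(-uW)^j$. Then $|K_u|\le1/t$ and $W=K_u(I+uW)+W(-uW)^d$. Therefore
$$\dot R_u=P_uR_u+\tfrac12R_u\log D+E_u,$$
where
$$P_u:=\log A+A^uK_uA^{-u},\qquad E_u:=A^uW(-uW)^dD^{u/2}.$$
The sizes of $P_u$ and $\log D$ are $t^{-O(1)}$, and the size of $E_u$ is negligible. With $N:=R_uR_u^{\mathsf T}$ and $N':=R_u^{\mathsf T}R_u$, cyclicity of the trace gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm du}\operatorname{tr}g(N)=\operatorname{tr}\big(P_uNJ(N)\big)+\tfrac12\operatorname{tr}\big((\log D)N'J(N')\big)+\operatorname{tr}\big(J(N)E_uR_u^{\mathsf T}\big).$$

By (5), (9) and Cauchy–Schwarz, the pseudo-expectation of the right-hand side is within $\eta n$ of
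$$\operatorname{ldet}A+\widetilde{\mathbb E}\operatorname{tr}K_u+\tfrac12\widetilde{\mathbb E}\operatorname{ldet}D.$$
Integrate over $[0,1]$, using $R_0=I$ and $g(1)=0$. By (10),
$$\operatorname{ldet}A+\widetilde{\mathbb E}\operatorname{tr}p(W)+\tfrac12\widetilde{\mathbb E}\operatorname{ldet}D\le\eta n,$$
which implies (7). ∎

### Proof of Lemma 12

We use the following result [Fei98]. There is $\delta>0$ such that, for 3-CNF formulas in which each clause has three distinct variables and each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

Give each clause two new slack variables. The clause is satisfied if and only if the slacks can be set so that exactly three of its five literals, counting the slacks, are true.

Write $P_u:=uu^{\mathsf T}$. We charge an equation $\sum_vc_vP_{u_v}=0$ the penalty
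$$\Big\|\sum_vc_vP_{u_v}\Big\|_F^2=\sum_{v,w}c_vc_w\langle u_v,u_w\rangle^2 .$$
Each variable, original or slack, receives seven unit vectors $a,b,T,F,G,u,\bar u$. It is charged $\langle a,b\rangle^2$ and the penalties of the equations
$$2(P_T+P_F+P_G)=3(P_a+P_b),\qquad P_u+P_{\bar u}=P_T+P_F.$$
The vectors $u$ and $\bar u$ represent its two literals.

Each clause is charged for equations stating that its five variables have the same $P_T$ and the same $P_F$. It is also charged for the equation stating that the projections of its five literals sum to $3P_T+2P_F$, where $T,F$ belong to its first variable. The total penalty has the form $q(u)-q_0$, with $q$ as in the lemma and $m$ linear in the number of clauses.

Suppose that a variable has zero penalty. Then all seven vectors lie in the plane spanned by the orthonormal pair $a,b$. Represent the line at angle $\theta$ in this plane by $e^{2\mathrm i\theta}$. The first equation says that the representatives of $T,F,G$ sum to zero. So those of $T$ and $F$ are distinct and have nonzero sum. A nonzero sum determines an unordered pair of unit complex numbers, and hence $\{P_u,P_{\bar u}\}=\{P_T,P_F\}$.

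Call a literal true if its projection is $P_T$. A clause whose own penalty and five variable penalties all vanish then has exactly three true literals. Conversely, a satisfying assignment gives a configuration in a single plane with total penalty zero.

For an arbitrary configuration, declare a variable true if $\|P_u-P_T\|_F\le\|P_u-P_F\|_F$. A clause and its variables involve only $35$ vectors, which we may place in $\mathbb R^{35}$. At any configuration of these vectors with zero penalty, the five comparisons are strict and the clause is satisfied. By compactness, there is an absolute $c'>0$ such that the combined penalty of a violated clause and its variables is at least $c'$.

Each variable is counted at most five times in this way. In the unsatisfiable case, the total penalty is therefore at least $c'\delta/5$ times the number of clauses. ∎

## References

[AHMR88] J. Agler, J. W. Helton, S. McCullough, L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107, 1988.

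[AL04] K. Anstreicher, J. Lee. A masked spectral bound for maximum-entropy sampling. In *mODa 7*, Physica, 2004.

[And79] T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.* 26, 1979.

[Ans20] K. Anstreicher. Efficient solution of maximum-entropy sampling problems. *Oper. Res.* 68, 2020.

[ATL23] H. Al-Thani, J. Lee. Tridiagonal maximum-entropy sampling and tridiagonal masks. *Discrete Appl. Math.* 337, 2023. arXiv:2112.12814.

[BL07] S. Burer, J. Lee. Solving maximum-entropy sampling problems using factored masks. *Math. Program.* 109, 2007.

[CFL23] Z. Chen, M. Fampa, J. Lee. On computing with some convex relaxations for the maximum-entropy sampling problem. *INFORMS J. Comput.* 35, 2023.

[CFL24a] Z. Chen, M. Fampa, J. Lee. Masking Anstreicher's linx bound for improved entropy bounds. *Oper. Res.* 72, 2024. arXiv:2106.02980.

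[CFL24b] Z. Chen, M. Fampa, J. Lee. Generalized scaling for the constrained maximum-entropy sampling problem. *Math. Program.*, 2024.

[Dav57] C. Davis. A Schwarz inequality for convex operator functions. *Proc. Amer. Math. Soc.* 8, 1957.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

[FL22] M. Fampa, J. Lee. *Maximum-Entropy Sampling: Algorithms and Application*. Springer, 2022.

[FL25] M. Fampa, J. Lee. Recent advances in maximum-entropy sampling. arXiv:2507.05066.

[FL26] M. Fampa, J. Lee. Faster dynamic programming for tridiagonal maximum-entropy sampling. arXiv:2610.08466.

[GJ79] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[HLW01] A. Hoffman, J. Lee, J. Williams. New upper bounds for maximum-entropy sampling. In *mODa 6*, Physica, 2001.

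[KLQ95] C.-W. Ko, J. Lee, M. Queyranne. An exact algorithm for maximum entropy sampling. *Oper. Res.* 43, 1995.

[Las01] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.

[LW03] J. Lee, J. Williams. A linear integer programming bound for maximum-entropy sampling. *Math. Program.* 94, 2003.

[Mad49] W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.

[Nik15] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

[Ohs24] N. Ohsaka. On the parameterized intractability of determinant maximization. *Algorithmica* 86, 2024. arXiv:2209.12519.

[Ric08] É. Ricard. A Markov dilation for self-adjoint Schur multipliers. *Proc. Amer. Math. Soc.* 136, 2008.

[SA90] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

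[SK26] L. Shen, F. Kılınç-Karzan. From majorization to scaling: advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

[SW87] M. Shewry, H. Wynn. Maximum entropy sampling. *J. Appl. Statist.* 14, 1987.

[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
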